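# Learning Probabilities from MAP Inference Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive constraint generation and perturb-and-MAP try to learn probabilities using only a routine for finding the best labeling. In this paper we determine how well any method of this kind can do. Suppose that some log-linear model has log-loss $\beta$ per label variable. We give a convex max-margin objective that learns a sampler with loss $O(\beta\log(1/\beta))$, for every model and every data distribution. Training and sampling use only MAP calls, and improving this rate requires exponentially many calls. If the learner must instead return a weight vector, the best rate is $\Theta(\sqrt\beta)$. This second lower bound applies to every polynomial-time algorithm unless NP = RP. It holds for an explicit family with exact polynomial-time MAP inference at every weight vector, even when the data come from the model. Thus, MAP inference suffices to predict within a logarithmic factor of the best log-linear model, but it does not suffice to find weights that do so.

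## 1. Introduction

For many structured models, finding the most likely labeling is easy while computing the partition function is hard. Margin-based methods (Taskar et al., 2003; Tsochantaridis et al., 2005) exploit this by training with MAP inference, but they do not produce probabilities. Vickrey, Lin & Koller (2010) proposed Contrastive Constraint Generation (CCG) to obtain both benefits. CCG uses MAP calls to collect distant competitors of each observed label and then fits probability ratios against them.

Their consistency theorems require the comparisons to span the entire label space. This leaves open the question behind the method: how good can probabilities learned with polynomially many MAP calls be?

We answer this question for log-loss, up to constant factors. The answer depends on what the learner must return. Let $\beta$ be the loss per variable of the best log-linear model.

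| Output | Achievable loss | Matching lower bound |
|---|---|---|
| An efficient sampler | $O(\beta\log(1/\beta))$ (Theorem 1) | Exponentially many oracle calls (Theorem 2) |
| Log-linear weights | $O(\sqrt\beta)$ (Proposition 1) | NP-hardness (Theorem 3) |

The upper bounds allow arbitrary misspecification, while both lower bounds hold for well-specified data. The three theorems are our contributions. Proposition 1 is a short analysis of a known method.

The sampler comes from training a max-margin predictor to remove Gaussian noise from labels at a few noise levels. The lower bounds use a small set of labelings that wins almost every MAP query and thereby hides a much larger set. Combining this idea with list decoding gives an explicit model on which no efficient method that returns weights, including CCG, guarantees any constant-factor approximation.

## 2. MAP-Based Learning

An example $(x,y)$ is drawn from a distribution $\mathcal D$. Its label lies in a nonempty set $Y(x)\subseteq\{-1,1\}^n$; larger alphabets can be encoded with indicators. Given features $f(x,y)$ with $\|f(x,y)\|\le F$, the log-linear model is

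$$P_\theta(y|x)=\frac{e^{\theta\cdot f(x,y)}}{Z(\theta;x)},\qquad Z(\theta;x)=\sum_{y\in Y(x)}e^{\theta\cdot f(x,y)}.$$

Unmarked norms are Euclidean, logarithms are natural, and $d(y,y')$ is Hamming distance.

**Definition 1.** *A* MAP call *takes $x$, $\theta$ and $w\in\mathbb R^n$, and returns a maximizer of $\theta\cdot f(x,y)+w\cdot y$ over $Y(x)$.*

The vector $w$ adds single-node scores, as in loss-augmented inference. Ties are broken by a fixed rule.

**Definition 2.** *The* loss per variable *of a conditional distribution $Q$ is*
$$\mathcal L(Q)=\frac1n\,E_{(x,y)\sim\mathcal D}[-\log Q(y|x)].$$
*A learner is* proper *if it returns weights $\hat\theta$ and is charged $\mathcal L(P_{\hat\theta})$.*

The upper bounds count oracle calls and real arithmetic operations. The NP-hardness results use the usual bit model.

### 2.1. Related Learning Methods

Pseudo-likelihood (Besag, 1975), contrastive divergence (Hinton, 2002), and all the contrastive objectives of Vickrey et al. (2010) return weights. So does Bethe learning by MAP decoding (Tang et al., 2015). Theorem 3 applies to every polynomial-time implementation of these methods.

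Perturb-and-MAP (Papandreou & Yuille, 2011) adds noise to the scores and solves one MAP problem. Hazan & Jaakkola (2012) showed that single-node Gumbel noise gives an upper bound on $\log Z$, and Shpakova & Bach (2016) used this bound for learning. Our results imply that this method has the optimal worst-case rate among efficient proper learners.

## 3. Theoretical Results

Throughout this section, $\beta\in(0,1/2]$ and $W$ are given, and some $\theta^\circ$ satisfies

$$\|\theta^\circ\|\le W,\qquad \mathcal L(P_{\theta^\circ})\le\beta. \tag{1}$$

We use the standard guarantee for projected stochastic subgradient descent (Nemirovski et al., 2009). On a ball of radius $R$, with subgradients of norm at most $G$, the average of $T$ iterates has expected excess objective at most $RG/\sqrt T$.

### 3.1. Learning a Sampler

For $h\in\mathbb R^n$, let $\hat y_\theta(x,h)$ be the answer to the MAP call $(x,\theta,h)$. We regard $h$ as a noisy observation of the label.

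**Definition 3.** *For $h\sim N(ty,tI)$, the* denoising margin loss *is*

$$\ell_t(\theta;x,y)=E_h\max_{y'\in Y(x)}\Big[\theta\cdot\big(f(x,y')-f(x,y)\big)+h\cdot(y'-y)+t\,d(y,y')\Big].$$

This loss is convex in $\theta$. One MAP call, with $w=h-ty/2$, gives an unbiased subgradient of norm at most $2F$.

The first lemma places this loss between denoising error and log-loss.

**Lemma 1.** *For all $t>0$, $\theta$, $x$ and $y\in Y(x)$:*

i. $t\,E_h\,d(y,\hat y_\theta(x,h))\le \ell_t(\theta;x,y)$.

ii. $\ell_t(2\theta;x,y)\le-2\log P_\theta(y|x)$.

*Proof.* For (i), take $y'=\hat y_\theta(x,h)$. The first two terms in the bracket then have a nonnegative sum.

For (ii), write $h=ty+\sqrt t\,g$ with $g$ standard Gaussian, and let $\Delta f=f(x,y')-f(x,y)$. Since $y\cdot(y'-y)=-2d(y,y')$, the bracket at $2\theta$ is

$$A_{y'}=2\theta\cdot\Delta f-t\,d(y,y')+\sqrt t\,g\cdot(y'-y).$$

Since $\|y'-y\|^2=4d(y,y')$, we have $Ee^{A_{y'}/2}=e^{\theta\cdot\Delta f}$. By Jensen's inequality,

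$$E\max_{y'}A_{y'}\le2\log\sum_{y'}Ee^{A_{y'}/2}=-2\log P_\theta(y|x).\qquad\square$$

We now turn the denoiser into a distribution. Let $J=\lceil\log_2(1/\beta)\rceil$, and let $t_j=2^{j-J}$ for $0\le j\le J$.

**Initialization.** Draw $h_0\sim N(0,t_0I)$.

**Refinement.** For $j=0,\dots,J-1$, draw
$$h_{j+1}\sim N\big(h_j+t_j\hat y_\theta(x,h_j),\;t_jI\big).$$

**Output.** Flip each coordinate of $\hat y_\theta(x,h_J)$ independently with probability $2^{-J}$, obtaining $z$. Return a nearest point of $Y(x)$, using the MAP call $(x,0,z)$.

Let $Q_\theta(\cdot|x)$ be the law of the output. A sample costs $J+2$ MAP calls. We train $\theta$ with the objective

$$C(\theta;x,y)=2\sum_{j=0}^{J-1}\ell_{t_j}(\theta;x,y)+J\,\ell_1(\theta;x,y).$$

**Lemma 2.** *For all $\theta$, $x$ and $y\in Y(x)$,*
$$-\log Q_\theta(y|x)\le C(\theta;x,y)+2\beta n.$$

*Proof.* Consider a guided process with $h_0\sim N(t_0y,t_0I)$ and $h_{j+1}\sim N(h_j+t_jy,t_jI)$. Under it, $h_j\sim N(t_jy,t_jI)$.

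By Jensen's inequality, $-\log Q_\theta(y|x)$ is at most the sum of two terms. The first is the KL divergence of the guided path $(h_0,\dots,h_J)$ from the sampler's path. The second is the guided expectation of $-\log\Pr(\text{output}=y\mid h_J)$.

Write $d_j=d(y,\hat y_\theta(x,h_j))$. By the chain rule, the first term equals

$$\frac{t_0n}{2}+\sum_{j<J}\frac{t_j}{2}E\|y-\hat y_\theta(x,h_j)\|^2=\frac{t_0n}{2}+2\sum_{j<J}t_jEd_j.$$

The output equals $y$ whenever $z=y$. Hence the second term is at most

$$J\log2\cdot Ed_J-n\log(1-t_0)\le J\,Ed_J+\tfrac32t_0n.$$

Apply Lemma 1(i), using $t_J=1$ and $t_0\le\beta$. $\square$

**Theorem 1.** *Assume (1). Using $T=\lceil(12JWF/(\beta n))^2\rceil$ examples and $J+1$ MAP calls per example, one can find $\hat\theta$ such that*

$$E\,\mathcal L(Q_{\hat\theta})\le\big(6\lceil\log_2(1/\beta)\rceil+3\big)\beta.$$

*Proof.* The coefficients in $C$ sum to $3J$. By Lemma 1(ii), $E_{\mathcal D}C(2\theta^\circ;x,y)\le6J\beta n$.

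Run stochastic subgradient descent on $E_{\mathcal D}C$ over the ball of radius $2W$. Subgradients have norm at most $6JF$, so the expected excess objective is at most $12JWF/\sqrt T\le\beta n$. Now apply Lemma 2. $\square$

The two lemmas also give a guarantee for each individual label. Taking $\beta=1/n$ in the sampler, with $n\ge2$, yields

$$Q_{2\theta}(y|x)\ge e^{-2}\,P_\theta(y|x)^{6\lceil\log_2n\rceil}\quad\text{for all }\theta,x,y.$$

### 3.2. Learning Weights

For comparison, we analyze perturb-and-MAP as a proper learner. The calculation is a weighted form of the counting estimates of Barvinok & Samorodnitsky (2007).

**Proposition 1.** *Assume (1). Using $T=\lceil(5WF/(\beta n))^2\rceil$ examples and MAP calls, one can find $\hat\theta$ with $E\,\mathcal L(P_{\hat\theta})\le2\sqrt\beta$.*

*Proof.* Let $\xi$ have independent standard logistic coordinates, and set

$$A(\theta;x)=E\max_{y\in Y(x)}\big[\theta\cdot f(x,y)+\xi\cdot y/2\big].$$

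The bound of Hazan & Jaakkola (2012) states that $A(\theta;x)\ge\log Z(\theta;x)$. Thus the convex function $E_{\mathcal D}[A(\theta;x)-\theta\cdot f(x,y)]$ is at least $n\mathcal L(P_\theta)$.

For $|s|\le1/2$, we have $\log Ee^{s\xi_i}=-\sum_{k\ge1}\log(1-s^2/k^2)\le2.2s^2$. With $\tau=\beta^{-1/2}$, Jensen's inequality gives

$$A(\tau\theta^\circ;x)\le\tau\log Z(\theta^\circ;x)+0.55\,n/\tau.$$

So the objective at $\tau\theta^\circ$ is at most $1.55\sqrt\beta\,n$. Stochastic subgradient descent on the ball of radius $\tau W$ adds at most $2\tau WF/\sqrt T\le0.4\sqrt\beta\,n$. $\square$

## 4. Analyzing the Oracle

We next show that the logarithm in Theorem 1 is necessary. The basic tool, which we also use in Section 5, is a small set that scores well in every direction.

**Definition 4.** *A set $V\subseteq\{-1,1\}^m$ is a* $(K,\alpha)$-mask *if it meets every closed halfspace that has probability at least $\alpha$ under some product distribution whose mean $\mu$ satisfies $\|\mu\|^2\le K$.*

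Flipping a fixed set of coordinates preserves this property.

**Lemma 3.** *There is a $(K,\alpha)$-mask of size at most $\lceil(m+1)^2e^K/\alpha^2\rceil$.*

*Proof.* Relative to the uniform distribution, the product distribution has density $\prod_i(1+\mu_iy_i)$. The second moment of this density is at most $e^K$. By Cauchy–Schwarz, each relevant halfspace has uniform probability at least $\alpha^2e^{-K}$.

A uniform sample of the stated size therefore misses a given halfspace with probability at most $e^{-(m+1)^2}$. Halfspaces define at most $2^{(m+1)^2}$ subsets of the cube (Cover, 1965), so a union bound completes the proof. $\square$

We build a random label set from nested masks. Fix a small $\beta$, let $n$ be large, and put

$$K=\frac{\beta n}{4},\qquad\tau=\frac1{100},\qquad p=\tau^3,\qquad L=\left\lfloor\frac{\log(1/(4\beta))}{\log(1/p)}\right\rfloor.$$

**Coordinates.** Let $S_0=\{1,\dots,n\}$. Form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $p$. Draw independent uniform sign vectors $s,\epsilon_0,\dots,\epsilon_L$.

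**Patterns.** For $j<L$, let $V_j$ be a $(K,1/2)$-mask on $S_j$, determined by $S_j$ and of size at most $e^{2K}$. Let $V_L$ consist of all strings on $S_L$ that equal $+1$ outside its first $\lceil4K\rceil$ coordinates.

**Levels.** Level $j$ consists of the strings that equal $s$ outside $S_j$ and, on $S_j$, equal the coordinatewise product of $\epsilon_j$ with an element of $V_j$.

Let $Y$ be the union of levels $0,\dots,L$. Each level has at most $e^{3K}$ points, so $|Y|\le e^{\beta n}$. There are no features. The oracle breaks ties first by lowest level and then lexicographically.

Let $\mathcal G_j$ be generated by $S_0,\dots,S_j$, by $\epsilon_0,\dots,\epsilon_j$, and by $s$ outside $S_j$. It determines levels $0,\dots,j$.

**Lemma 4.** *Let $j<L$, and let the query $w$ be $\mathcal G_j$-measurable. There are events $B_a\in\mathcal G_{j+a}$, for $1\le a\le L-j$, such that:*

i. $\Pr(B_a\mid\mathcal G_j)\le3e^{-aK/576}$.

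ii. *If a point of a later level scores strictly more than every point of level $j$, then some $B_a$ occurs.*

*Proof.* All these points agree outside $S_j$, so we restrict to $S_j$. If $w$ has at most $K$ nonzero coordinates, take $\mu=\operatorname{sign}(w)$ in Definition 4. Level $j$ then attains $\|w\|_1$, and the events can be empty.

Otherwise, let $\mu$ be $\lambda w$ clipped to $[-1,1]$, with $\lambda>0$ chosen so that $\|\mu\|^2=K$. Put $\kappa=\sum_i(\lambda|w_i|-1)^+$. Every $y$ satisfies

$$\lambda w\cdot y\le\kappa+\mu\cdot y,$$

with equality almost surely under the product distribution with mean $\mu$. Under that distribution, $\mu\cdot y$ has mean $K$ and variance at most $K$. By Chebyshev's inequality and the mask property, level $j$ contains a point with $\lambda w\cdot y\ge\kappa+K/2$. Any strictly better point therefore has $\mu\cdot y>K/2$.

Let $\mu^a$ be $\mu$ clipped to $[-\tau^a,\tau^a]$. Define the $\mathcal G_{j+a}$-measurable variables

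$$X_a=\sum_{i\in S_{j+a-1}\setminus S_{j+a}}\mu_i^{a-1}s_i,\qquad U_a=\sum_{i\in S_{j+a}}|\mu_i^{a-1}-\mu_i^a|,$$

$$M_a=\max_{y\text{ in level }j+a}\;\sum_{i\in S_{j+a}}\mu_i^ay_i.$$

Telescoping the clipping errors coordinate by coordinate shows that each $y$ in level $j+b$ satisfies

$$\mu\cdot y\le M_b+\sum_{a=1}^b(X_a+U_a).$$

Let $B_a$ be the event that $\max(X_a,U_a,M_a)>2^{-a}K/6$. If no $B_a$ occurs, the right side is less than $K/2$. This proves (ii).

For (i), condition on $\mathcal G_j$. Each coordinate of $S_j$ lies in $S_{j+a}$ independently with probability $p^a$. Using $\cosh u\le1+u^2$ and $e^u\le1+2u$ for $0\le u\le1$, we obtain

$$\begin{aligned}
\log Ee^{\nu X_a}&\le p^{a-1}\nu^2K&&\text{for }0<\nu\le\tau^{1-a},\\
\log Ee^{\nu U_a}&\le2p^a\nu\tau^{-a}K&&\text{for }0<\nu\le\tau^{1-a},\\
\log Ee^{\nu M_a}&\le3K+p^a\nu^2K&&\text{for }0<\nu\le\tau^{-a}.
\end{aligned}$$

The second line uses $|\mu_i^{a-1}-\mu_i^a|\le\min(\tau^{a-1},\mu_i^2\tau^{-a})$. For the third, given $S_{j+a}$, the level has at most $e^{3K}$ points and each is uniform on $S_{j+a}$.

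Apply Markov's inequality with $\nu=\tau^{1-a}/24$, $\tau^{1-a}$ and $\tau^{-a}$, respectively. The logarithms of the three tail probabilities, divided by $K$, are at most

$$\frac1{576}-\frac{50^{a-1}}{288},\qquad\frac1{5000}-\frac{50^{a-1}}{12},\qquad4-\frac{50^a}{6}.$$

Each is at most $-a/576$. $\square$

Let $Y^*$ be the set of points that occur only in level $L$.

**Lemma 5.** *An algorithm making at most $e^{K/2000}$ MAP calls outputs a point of $Y^*$ with probability at most $\frac12e^{-KL/1000}$.*

*Proof.* Fix the algorithm's random choices, and append its output as one final query. Let $m\le e^{K/2000}+1$ bound the number of queries.

For each $j<L$, run the algorithm against the oracle restricted to levels $0,\dots,j$. The resulting queries are $\mathcal G_j$-measurable. Let $B(j,a)$ be the union of their events from Lemma 4. Then $B(j,a)\in\mathcal G_{j+a}$ and

$$\Pr(B(j,a)\mid\mathcal G_j)\le(3me^{-K/576})^a.$$

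Suppose that, for some $j$, none of these events occurs. Then the true oracle gives the same answers as the restricted one. The output cannot lie in $Y^*$, since it would be the unique maximizer of the final query.

Success therefore implies that there is a sequence $0=j_0<\dots<j_k=L$ for which every $B(j_i,j_{i+1}-j_i)$ occurs. There are $2^{L-1}$ sequences. By successive conditioning, the success probability is at most $\frac12(6me^{-K/576})^L$, which gives the claim for large $n$. $\square$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a sufficiently small $\beta>0$, and let $n$ be sufficiently large. Suppose a learner accesses the label sets only through at most $e^{c\beta n}$ examples and MAP calls in total, and returns a sampler $Q$ that makes at most $e^{c\beta n}$ further calls per sample. Then there is a problem whose labels are drawn from $P_0$, with $\mathcal L(P_0)\le\beta$, on which*

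$$E\,\mathcal L(Q)\ge c\beta\log(1/\beta).$$

*Proof.* Let $x$ be uniform on $\{0,1\}^n$, let the sets $Y(x)$ be independent copies of $Y$, and draw labels uniformly from $Y(x)$.

With probability at least $1/2$, the test input appeared in no training example or training query. Condition on such an input, on the training transcript, and on all other label sets. Then $Y(x)$ retains its original distribution, so Lemma 5 applies when $c\le1/8000$.

Since $E|S_L|\ge16K$, the event $G=\{|S_L|\ge\lceil4K\rceil\}$ has probability at least $1/2$. On $G$, the last level has at least $2^{4K}$ points, while the others have at most $Le^{2K}$ in total. Hence at least half of $Y$ lies in $Y^*$.

Each label in $Y^*$ has loss at least $-\log Q(Y^*|x)$. Jensen's inequality and Lemma 5 give

$$E[-\log Q(Y^*|x)\mid G]\ge KL/1000.$$

Losses are nonnegative, so $E\,\mathcal L(Q)\ge KL/(8000n)=\beta L/32000$. Since $L=\Omega(\log(1/\beta))$, some fixed choice of the label sets gives the result. $\square$

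## 5. Constructing Hard Models

Theorem 2 concerns algorithms that see only an oracle. We now give the learner a complete description of the model and a polynomial-time MAP algorithm. There is no input $x$, and the features are simply $f(y)=y$.

### 5.1. A Basic Example

A small example shows that interactions can be present in the partition function and absent from every MAP problem. Here we use $0/1$ coordinates.

Given a multigraph $G$ with edge set $\mathcal E$, assign a bit $a_i$ to each vertex and four bits $u,v,u',v'$ to each edge $ij$. Let $Y_G$ be defined by

$$u-v\le a_i,\qquad v-u\le a_j,\qquad u'-v'\le1-a_i,\qquad v'-u'\le1-a_j.$$

**Proposition 2.** *MAP inference on $Y_G$ takes linearly many arithmetic operations for every weight vector. Approximating $|Y_G|$ within a factor of two is NP-hard.*

*Proof.* Let $u,v$ have weights $\alpha,\alpha'$. If $\alpha\alpha'\ge0$, their best total score is $(\alpha+\alpha')^+$. If $\alpha>0>\alpha'$, it is

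$$(\alpha+\alpha')^++\min(\alpha,-\alpha')\,a_i.$$

The remaining case and the primed pair are symmetric. Maximizing over all edge bits thus leaves an affine function of $a$, which can be maximized one coordinate at a time.

On the other hand, an edge has $(2+a_i+a_j)(4-a_i-a_j)$ feasible settings. This is $8$ if $a_i=a_j$ and $9$ otherwise. Therefore

$$|Y_G|=8^{|\mathcal E|}\sum_a(9/8)^{\operatorname{cut}(a)}.$$

If $G$ has $k$ vertices, repeat each edge $6(k+3)$ times. A factor-two estimate of the resulting sum determines the maximum cut. $\square$

This example does not yet show that learning is hard, since examples may reveal what counting cannot. The next construction handles examples and gives the optimal gap.

### 5.2. Hiding a Witness

Fix $\beta\in(0,1/2]$, and let $\gamma$ be the largest power of $1/2$ with $10\gamma^2\le\beta$. Labels will consist of blocks of a constant length $r$. We call a set *symmetric* if it is closed under negation.

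**Lemma 6.** *For every sufficiently large even $r$, there are $b\in\{-1,1\}^r$ and symmetric sets $C,C_0\subseteq\{-1,1\}^r$ such that:*

i. *$|C|\le e^{5\gamma^2r}$, and $\max_{c\in C}w\cdot c\ge\gamma\|w\|_1$ for every $w$.*

ii. *$|b\cdot c|\le4\gamma r$ for every $c\in C$.*

iii. *$C_0$ is orthogonal to $b$, and $|C_0|$ is a power of two between $e^{8\gamma^2r}$ and $e^{9\gamma^2r}$.*

*Proof.* Under the product distribution with mean $2\gamma\operatorname{sign}(w)$, the score $w\cdot y$ has mean $2\gamma\|w\|_1$ and is at most $\|w\|_1$. It is therefore at least $\gamma\|w\|_1$ with probability at least $\gamma$. A symmetrized $(4\gamma^2r,\gamma)$-mask from Lemma 3 gives (i).

For uniform $b$, we have $E\max_{c\in C}b\cdot c\le\sqrt{2r\log|C|}\le4\gamma r$, which gives (ii). Finally, $\binom r{r/2}>e^{9\gamma^2r}$ strings are orthogonal to $b$. Choosing antipodal pairs among them gives (iii). $\square$

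Fix such an $r\ge4/\gamma^2$. All these objects depend only on $\beta$.

Let $\varphi$ be a Boolean formula of length $k$. Let $q$ be the smallest power of two that is at least $64k/\gamma^8$. Encode each assignment as a polynomial over $\mathbb F_q$ of degree less than $k$, using its bits as coefficients.

Labels have $N=q^3$ blocks, indexed by $(z,u,v)\in\mathbb F_q^3$, so $n=rN$. Fix a map $\pi:\mathbb F_q\to\{-1,0,1\}$ that is zero on a fraction $\gamma/4$ of the field and takes its other two values equally often.

**Data set.** Let $U=C_0^N$.

**Masking set.** Let $V$ contain all strings with at most $\gamma^2N$ blocks outside $C$. Then
$$|V|\le2^N|C|^N2^{\gamma^2n}\le e^{6\gamma^2n}.$$

**Hidden cubes.** For a polynomial $g$, give block $(z,u,v)$ the sign $\pi(ug(z)+v)$. The cube $H_g$ contains all strings whose block equals $b$ at sign $+1$ and $-b$ at sign $-1$. Blocks of sign zero are unrestricted. Thus $|H_g|=2^{\gamma n/4}$. Write $c_g$ for the mean of $H_g$.

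The label space is

$$Y_\varphi=U\cup V\cup\bigcup_{g\text{ encodes a solution of }\varphi}H_g.$$

We use the list decoder of Guruswami & Sudan (1999). Given $M$ distinct points of $\mathbb F_q^2$, it finds all polynomials of degree less than $k$ passing through more than $\sqrt{kM}$ of them, deterministically in time polynomial in $M$ and $q$.

**Lemma 7.** *For every rational $w$, exact MAP inference on $Y_\varphi$ takes deterministic polynomial time. If the optimum exceeds the best score in $U\cup V$, the algorithm also finds a solution of $\varphi$.*

*Proof.* We can optimize over $U$, or over any given $H_g$, block by block. To optimize over $V$, choose the best element of $C$ in each block, and then release the $\gamma^2N$ blocks that gain most from being unrestricted. It remains to list every cube that beats $V$.

Fix $z$, and consider only the $q^2$ blocks with first index $z$. For $\sigma\in\mathbb F_q$, let $A_z(\sigma)$ be their best score under the signs $\pi(u\sigma+v)$. Let $B_z$ be their best score when at most $\gamma^2q^2/2$ blocks may lie outside $C$. Both are easy to compute. Call $(z,\sigma)$ *heavy* if $A_z(\sigma)>B_z$.

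We claim that each $z$ has fewer than $\Lambda=16/\gamma^4$ heavy pairs. Take any $\Lambda$ distinct symbols. In each block, let $m$ be their average sign and let $\zeta$ be their fraction of zero signs. For uniform $(u,v)$, the values $u\sigma+v$ are uniform and pairwise independent. Chebyshev's inequality gives

$$\Pr(|m|>\gamma/2)\le\frac4{\Lambda\gamma^2},\qquad\Pr(\zeta>\gamma/2)\le\frac4{\Lambda\gamma}.$$

Thus $|m|+\zeta\le\gamma$ in all but a fraction $\gamma^2/2$ of the blocks, and $|m|+\zeta\le1$ in every block.

A block with weights $w'$ contributes

$$m\,(w'\cdot b)+\zeta\|w'\|_1\le(|m|+\zeta)\|w'\|_1$$

to the average of the $A_z(\sigma)$. By Lemma 6(i), this average is at most $B_z$. The symbols cannot all be heavy, which proves the claim.

Now suppose that $(z,g(z))$ is heavy for at most $\gamma^2q/2$ values of $z$. Leave all blocks with these indices unrestricted, and attain $B_z$ at every other index. The resulting string lies in $V$ and scores at least as much as any point of $H_g$.

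Hence a cube that beats $V$ has a polynomial passing through more than $\gamma^2q/2$ heavy pairs. There are fewer than $\Lambda q$ heavy pairs, and $\gamma^2q/2\ge\sqrt{k\Lambda q}$. The list decoder therefore finds all such polynomials. We keep those that encode solutions of $\varphi$ and compare their cubes with $U$ and $V$. $\square$

The next lemma shows that suitable weights suppress a hidden cube, while their samples reveal essentially nothing about it.

**Lemma 8.** *Suppose that $\varphi$ has a unique solution, encoded by $g$, and set $\theta^*=-(\gamma/4)c_g$. Then $P_{\theta^*}$ conditioned on $U$ is uniform, and*
$$P_{\theta^*}(U)\ge1-2e^{-3\gamma^2n/4}.$$
*For large $n$, the entropy of $P_{\theta^*}$ is at most $\beta n$.*

*Proof.* Every point of $U$ has score zero, so its total weight is at least $e^{8\gamma^2n}$. The total weight of $H_g$ is

$$\exp\Big[\frac{\gamma n}{4}\Big(\log2-1+\frac\gamma4\Big)\Big]\le1.$$

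For $y\in V$, Lemma 6(ii) gives $|c_g\cdot y|\le(4\gamma+\gamma^2)n\le5\gamma n$. The total weight of $V$ is therefore at most $e^{7.25\gamma^2n}$. This proves the probability bound.

The entropy is at most $\log2+\log|U|+n(1-P_{\theta^*}(U))$, which is at most $10\gamma^2n$ for large $n$. $\square$

Conversely, any weights with small loss must suppress the cube, and in doing so they locate it.

**Lemma 9.** *Let the data come from $P_{\theta^*}$ as in Lemma 8, with $n$ large. If $\mathcal L(P_{\hat\theta})\le\gamma/16$, then the algorithm of Lemma 7, run at $w=-\hat\theta$, finds the solution of $\varphi$.*

*Proof.* The set $U$ has mean zero, and losses are nonnegative. Hence

$$n\mathcal L(P_{\hat\theta})\ge P_{\theta^*}(U)\log Z(\hat\theta).$$

Since $P_{\theta^*}(U)\ge3/4$, we get $\log Z(\hat\theta)\le\gamma n/12$. As $U\cup V$ is symmetric, each of its points satisfies $-\hat\theta\cdot y\le\gamma n/12$.

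Jensen's inequality on the hidden cube gives

$$\log Z(\hat\theta)\ge\hat\theta\cdot c_g+\frac{\gamma n}{4}\log2>\hat\theta\cdot c_g+\frac{\gamma n}{6}.$$

Thus $-\hat\theta\cdot c_g>\gamma n/12$, so some point of $H_g$ beats all of $U\cup V$. $\square$

**Theorem 3.** *For every fixed $\beta\in(0,1/2]$, the family $Y_\varphi$ admits exact polynomial-time MAP inference for all weights. Nevertheless, unless NP = RP, no randomized polynomial-time proper learner guarantees*

$$E\,\mathcal L(P_{\hat\theta})\le\sqrt\beta/250.$$

*This holds even when the learner is given $\varphi$ and independent samples from a model $P_{\theta^*}$ with $\|\theta^*\|_\infty\le1$ and $\mathcal L(P_{\theta^*})\le\beta$.*

*Proof.* The first statement is Lemma 7. Suppose that such a learner exists, and let $\varphi$ be uniquely satisfiable. Since $\gamma>\sqrt{\beta/40}$, we have $\gamma/16>\sqrt\beta/125$. By Markov's inequality, on samples from the model of Lemma 8, the learner has loss at most $\gamma/16$ with probability at least $1/2$.

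Run it instead on uniform samples from $U$, which we can generate without knowing the solution. By Lemma 8, this changes the joint law of its polynomially many samples by $o(1)$ in total variation. Lemma 9 then recovers the solution with probability at least $1/2-o(1)$.

Finding solutions of uniquely satisfiable formulas in randomized polynomial time implies NP = RP (Valiant & Vazirani, 1986). $\square$

On this same family we may take $F=W=\sqrt n$, so Theorem 1 efficiently achieves loss $O(\beta\log(1/\beta))$. The difficulty comes from the requirement to return weights.

The construction also gives a statement about counting alone.

**Corollary 1.** *For every fixed $\beta<1/1600$, it is NP-hard to distinguish $\log|Y|\le\beta n$ from $\log|Y|\ge\sqrt\beta\,n/40$ within a family of sets admitting polynomial-time linear optimization.*

*Proof.* If $\varphi$ is unsatisfiable, then $|Y_\varphi|\le|U|+|V|\le e^{\beta n}$. Otherwise, $\log|Y_\varphi|\ge(\gamma n/4)\log2\ge\sqrt\beta\,n/40$. $\square$

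## 6. Discussion and Related Work

Vickrey et al. (2010) identify probability calibration as the main advantage of contrastive objectives over margin-based methods. For worst-case log-loss, our results give a different comparison. No efficiently constructed and optimized contrastive objective can return weights that beat the square-root rate, unless NP = RP. A margin objective does better when its predictor is used as a denoiser.

Barvinok & Samorodnitsky (2001; 2007) estimate the size of a set from random linear optimization problems. Their upper and lower estimates have a roughly quadratic gap. Corollary 1 shows that such a gap is unavoidable even when the algorithm can inspect the optimizer. Ermon et al. (2013) obtain much finer estimates by adding parity constraints, but this is a stronger oracle that need not preserve tractability.

Jerrum et al. (1986) show that sampling cycles can be hard although finding a cycle is easy. In their example, optimization with arbitrary weights is also hard. For two central families where all weights can be optimized, counting has recently become easier: Liu & Yin (2026) give a subexponential algorithm for log-supermodular models, and OpenAI (2026) announces a polynomial approximation scheme for perfect matchings. Proposition 2 shows that tractable optimization alone does not imply efficient approximate counting, unless NP = RP.

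Bresler et al. (2014) and Montanari (2015) prove hardness of learning from moments. Risteski & Vuong (2026) prove hardness of learning to sample from Ising models whose parameters are learnable. Theorem 3 supplies both full samples and tractable MAP inference. It is a separation between proper and improper learning in the tradition of Pitt & Valiant (1988).

Several ingredients come from earlier work. Lemma 2 uses the variational bound for diffusion models (Sohl-Dickstein et al., 2015; Kingma et al., 2021). The sampler follows algorithmic stochastic localization (El Alaoui et al., 2022), with MAP estimates replacing posterior means. Lemma 1(ii) uses the exponential-moment argument behind description-length risk bounds (Barron & Cover, 1991). Masks are a form of the known width bounds for random sign polytopes (Giannopoulos & Hartzoulaki, 2002). Encoding NP witnesses with list-decodable codes appears in Kumar & Sivakumar (1999).

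Our lower bounds use specially constructed label spaces, so they leave room for better guarantees on particular model classes. Theorem 2 is also an oracle bound for conditional models. We do not know whether its logarithmic factor is necessary for an explicit family under a standard complexity assumption.

## References

Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

Barvinok, A. and Samorodnitsky, A. The distance approach to approximate combinatorial counting. *Geom. Funct. Anal.*, 2001.

Barvinok, A. and Samorodnitsky, A. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.

Besag, J. Statistical analysis of non-lattice data. *The Statistician*, 1975.

Bresler, G., Gamarnik, D., and Shah, D. Hardness of parameter estimation in graphical models. *Neural Info. Proc. Sys.*, 2014.

Cover, T. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

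El Alaoui, A., Montanari, A., and Sellke, M. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *Found. of Comp. Sci.*, 2022.

Ermon, S., Gomes, C., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: Discrete integration by hashing and optimization. *Int. Conf. on Mach. Learn.*, 2013.

Giannopoulos, A. and Hartzoulaki, M. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.

Guruswami, V. and Sudan, M. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. *Int. Conf. on Mach. Learn.*, 2012.

Hinton, G. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

Jerrum, M., Valiant, L., and Vazirani, V. Random generation of combinatorial structures from a uniform distribution. *Theor. Comp. Sci.*, 1986.

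Kingma, D., Salimans, T., Poole, B., and Ho, J. Variational diffusion models. *Neural Info. Proc. Sys.*, 2021.

Kumar, R. and Sivakumar, D. Proofs, codes, and polynomial-time reducibilities. *Conf. on Computational Complexity*, 1999.

Liu, J. and Yin, Y. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

Montanari, A. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

Papandreou, G. and Yuille, A. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *Int. Conf. on Comp. Vis.*, 2011.

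Pitt, L. and Valiant, L. Computational limitations on learning from examples. *J. ACM*, 1988.

Risteski, A. and Vuong, T.-D. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

Shpakova, T. and Bach, F. Parameter learning for log-supermodular distributions. *Neural Info. Proc. Sys.*, 2016.

Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. Deep unsupervised learning using nonequilibrium thermodynamics. *Int. Conf. on Mach. Learn.*, 2015.

Tang, K., Ruozzi, N., Belanger, D., and Jebara, T. Bethe learning of conditional random fields via MAP decoding. arXiv:1503.01228, 2015.

Taskar, B., Guestrin, C., and Koller, D. Max-margin Markov networks. *Neural Info. Proc. Sys.*, 2003.

Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y. Large margin methods for structured and interdependent output variables. *J. Mach. Learn. Res.*, 2005.

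Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theor. Comp. Sci.*, 1986.

Vickrey, D., Lin, C. C.-Y., and Koller, D. Non-local contrastive objectives. *Int. Conf. on Mach. Learn.*, 2010.
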